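\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,bbm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{Counting $L_p$ unit balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of bits needed to describe, up to a factor of $1\pm\eps$, the $L_p$ unit ball of an isotropic measure on $\R^d$. For log-concave measures, $C(p)d^2/\eps^2$ bits always suffice. Assume that $d$ is large and $\eps$ is small. If $p\geq 1$ is not an even integer, the bound is sharp up to a constant factor as long as $\eps$ is at least a fixed negative power of $d$. If $p\geq 4$ is even, it is sharp for $\eps\geq d^{1-p/2}$, and below that level the right order is $d^p\log(ed^{1-p/2}/\eps)$.

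When log-concavity is replaced by an $L_q$-$L_p$ norm equivalence (with $p\neq 2$, $q>\max\{p,2\}$ and a constant larger than the gaussian one), there is a phase transition at $q=2p-2$, rather than at the sampling threshold $q=2p$. For small $\eps$ and $d\geq\eps^{-\kappa(p,q)}$, the number of bits is of the order of $d^2/\eps^2$ if $q>2p-2$. It is $d^2\eps^{-(q-2)/(q-p)}$, up to a factor of $\log(1/\eps)$, if $q<2p-2$.
\end{abstract}

\section{Introduction}
Fix $p\geq 1$, let $X$ be distributed according to a probability measure $\mu$ on $\R^d$, and set
$$
\|v\|_\mu=\left(\E|\inr{X,v}|^p\right)^{1/p},\qquad B(L_p(\mu))=\{v\in\R^d:\|v\|_\mu\leq 1\}.
$$
The polar of this ball is the centroid body $Z_p(\mu)$, which goes back to Lutwak and Zhang \cite{LZ} and is a basic tool in the study of log-concave measures (see \cite{BGVV}). We focus on measures that are \emph{isotropic}, that is, centred and with identity covariance. When $p=2$ all of them have the same unit ball, and so we assume that $p\neq2$.

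\begin{Definition}
Let ${\cal L}_d$ be the class of isotropic, log-concave measures on $\R^d$. For $q>\max\{p,2\}$, let ${\cal M}_d(q,L)$ be the class of isotropic, absolutely continuous measures for which $\|\inr{X,v}\|_{L_q}\leq L\|\inr{X,v}\|_{L_p}$ for every $v\in\R^d$.
\end{Definition}

By Borell's lemma, ${\cal L}_d\subset{\cal M}_d(q,Cq/p)$ for every such $q$.

Mendelson \cite{Men} proved that if $p>2$ and $\mu\in{\cal M}_d(2p,L)$, then with high probability a trimmed mean of $N=C(p,L)d\eps^{-2}\log(2/\eps)$ independent copies of $X$ gives a $1\pm\eps$ approximation of $B(L_p(\mu))$. The previous estimate for log-concave measures, due to Gu\'edon and Rudelson \cite{GR}, required of the order of $d^{p/2}\log d$ points.

That theorem has a consequence which is not statistical at all. The ball is essentially determined by $Nd$ real numbers, and that is only quadratic in $d$, no matter how large $p$ is. In contrast, the fourth moments of a measure already involve some $d^4$ parameters. Thus there are rather few balls of this kind, and one would like to know whether a random sample is an economical way of listing them.

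\begin{Definition}
For a class of measures ${\cal M}$, let $n$ be the smallest number of star-shaped sets ${\cal K}_1,\dots,{\cal K}_n\subset\R^d$ such that for every $\mu\in{\cal M}$ there is some $j$ for which
\begin{equation}\label{eq:approx}
(1-\eps){\cal K}_j\subset B(L_p(\mu))\subset(1+\eps){\cal K}_j .
\end{equation}
Set $H_p({\cal M},\eps)=\log_2n$.
\end{Definition}

In other words, $H_p({\cal M},\eps)$ is the number of bits needed to describe the ball by someone who knows $\mu$ exactly and has unlimited computational power.

\begin{Question}\label{qu}
What are $H_p({\cal L}_d,\eps)$ and $H_p({\cal M}_d(q,L),\eps)$? Is there a description that is much shorter than a random sample, and does the condition $q\geq 2p$ matter?
\end{Question}

Counting problems of this type have been studied for larger families of norms. Pisier \cite{Pis} showed that an arbitrary $d$-dimensional normed space requires a number of bits that is exponential in $d$. The case of $L_p$ balls of arbitrary discrete measures is the `for-all subspace sketch problem' of Li, Wang and Woodruff \cite{LWW}. They proved a lower bound of the order of $d^{\max\{p/2,1\}+1}$ for constant $\eps$. They also conjectured that when $p$ is not even, $d^2/\eps^2$ bits are needed, up to logarithmic factors. The best estimate we are aware of is Li's recent solution of that conjecture.

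\begin{Theorem}\cite{Li}\label{thm:Li}
Let $p\geq1$ not be an even integer, $\eps\leq\eps_0(p)$ and $d\geq C_p\log(1/\eps)$. Describing the $L_p$ ball of an arbitrary discrete measure on $\R^d$ up to $1\pm\eps$ requires at least
$$
c_p\,\frac{d^{\max\{p/2,1\}+1}}{\eps^2\log^{C_p}(1/\eps)}
$$
bits.
\end{Theorem}

The examples in \cite{LWW,Li} are atomic, and they do not answer Question \ref{qu}. In fact, for $p>2$ the dependence on $d$ in our classes is different. There is also reason to suspect that log-concave measures are far simpler than those examples, since most of their marginals are nearly gaussian. Our first result shows that $d^2/\eps^2$ bits are needed nevertheless, and that they suffice, with no logarithmic factor in either direction.

\begin{Theorem}\label{thm:lc}
For every $d$ and $0<\eps\leq1/2$, $H_p({\cal L}_d,\eps)\leq C(p)d^2/\eps^2$. Moreover:
\begin{description}
\item{$(a)$} If $p$ is not an even integer and $\kappa\geq1$, then for $d\geq d_0(p,\kappa)$ and $d^{-\kappa}\leq\eps\leq\eps_0(p,\kappa)$,
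$$
H_p({\cal L}_d,\eps)\geq c(p,\kappa)\frac{d^2}{\eps^2}.
$$
\item{$(b)$} If $p\geq4$ is even and $\eps_*=d^{1-p/2}$, then for $d\geq d_0(p)$ and $0<\eps\leq\eps_0(p)$, up to constant factors that depend only on $p$,
$$
H_p({\cal L}_d,\eps)\sim\begin{cases} d^2/\eps^2 & \text{if }\eps\geq\eps_*,\\ d^p\log(e\eps_*/\eps) & \text{if }\eps\leq\eps_*.\end{cases}
$$
\end{description}
\end{Theorem}

Thus, in the range where the answer is $d^2/\eps^2$, the ball holds as much information as $d/\eps^2$ points of $\R^d$ stored with a constant number of bits per coordinate. Up to logarithmic factors, the sample used in \cite{Men} cannot be replaced by a shorter description. For $1\leq p<2$, Part $(a)$ also removes the logarithmic loss from Theorem \ref{thm:Li}, though in a narrower range of $\eps$.

\begin{Remark}\label{rem:extra}
The lower bounds are witnessed by even densities $e^{-V}$ with $\frac13I\preceq\nabla^2V\preceq3I$. They remain true if the set ${\cal K}_j$ in \eqref{eq:approx} may be replaced by a linear image that depends on $\mu$, so they hold for the Banach--Mazur distance. They also remain true if ${\cal L}_d$ is reduced to uniform measures on symmetric convex bodies.
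\end{Remark}

Let us turn to heavy tails. For sampling, $q=2p$ is a genuine threshold. When $2<p<q<2p$ and $L$ is large, accuracy $\eps$ requires of the order of $\eps^{-q/(q-p)}\gg\eps^{-2}$ points even in dimension one.\footnote{Compare a variable that takes the values $\pm a$ with probability $a^{-q}$ to one that takes the values $\pm2a$ with probability $a^{-q}/4$ instead. The variances agree, and the $p$-th moments differ by a multiple of $a^{p-q}$.} One might expect the number of balls to change at the same point, but it does not. Below, $g$ is a standard gaussian variable.

\begin{Theorem}\label{thm:heavy}
Let $p\neq2$, $q>\max\{p,2\}$ and $L>\|g\|_{L_q}/\|g\|_{L_p}$. There are constants $c,C,\eps_0$ that depend on $p,q,L$, and $\kappa=\kappa(p,q)$, for which the following holds. If $\eps\leq\eps_0$ and $d\geq\eps^{-\kappa}$, then $H=H_p({\cal M}_d(q,L),\eps)$ satisfies:
\begin{description}
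\item{$(a)$} If $q>2p-2$, then $cd^2\eps^{-2}\leq H\leq Cd^2\eps^{-2}$.
\item{$(b)$} If $q=2p-2$, then $cd^2\eps^{-2}\leq H\leq Cd^2\eps^{-2}\log^4(1/\eps)$.
\item{$(c)$} If $q<2p-2$ and $\alpha=\frac{q-2}{q-p}$, then $cd^2\eps^{-\alpha}\leq H\leq Cd^2\eps^{-\alpha}\log(1/\eps)$.
\end{description}
The upper bounds hold for every $d$ and every $0<\eps\leq1/2$.
\end{Theorem}

In particular, when $p>2$ and $2p-2<q<2p$, the balls are harder to learn than in the log-concave case, but they are no harder to describe. The shift by $2$ appears because values of size $a$ can still be seen through a gaussian noise of size almost $a$. A point that is blurred by such a noise carries only about $d/a^2$ bits.

\vskip0.3cm
In what follows $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $G$ is a standard gaussian vector in $\R^d$ and $\gamma$ is its law. We write $\mu(f)=\int fd\mu$ and $D(\cdot\|\cdot)$ for relative entropy, and set
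$$
M_\mu(v)=\|v\|_\mu^p,\qquad \rho(\mu,\nu)=\sup_{v\in S^{d-1}}|M_\mu(v)-M_\nu(v)|.
$$
The values of the constants $c,C$ may vary; the parameters they depend on are specified in each section.

The upper bounds, in Section \ref{sec:upper}, use no sampling. We add noise to $X$ and record a short list of directions, each of which forces the relative entropy to increase. The lower bounds rely on two constructions in which every one of $m$ random directions contributes about $d$ bits. Section \ref{sec:gibbs} uses Gibbs measures, and Section \ref{sec:jumps} uses sums of rare jumps.

\section{Coding by relative entropy}\label{sec:upper}
Let $q>\max\{p,2\}$, and let ${\cal C}$ be the convex set of all measures that satisfy $\|\inr{X,v}\|_{L_2}\leq1$ and $\|\inr{X,v}\|_{L_q}\leq L_1$ for every $v\in S^{d-1}$. In this section constants depend only on $p,q,L_1$.

\begin{Theorem}\label{thm:upper}
For $0<\eps\leq1/2$, ${\cal C}$ can be partitioned into at most $\exp(Cd^2\Gamma)$ sets of $\rho$-diameter at most $\eps$, where $\Gamma$ is $\eps^{-2}$, $\eps^{-2}\log^4(1/\eps)$ or $\eps^{-\alpha}\log(1/\eps)$ according to whether $q$ is larger than, equal to or smaller than $2p-2$.
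\end{Theorem}

This implies the upper bounds in Theorem \ref{thm:heavy} and, by taking $q=2p+1$, the first claim of Theorem \ref{thm:lc}. Indeed, let $\mu\in{\cal M}_d(q,L)$, $v\in S^{d-1}$ and $f=\inr{X,v}$. If $p<2$ then $\|f\|_{L_q}\leq L$ and $\|f\|_{L_p}\geq1/L$. If $p>2$ then $\|f\|_{L_p}\geq1$, and by H\"older's inequality $\|f\|_{L_p}\leq\|f\|_{L_q}^{1-t}$ for some $t=t(p,q)>0$; hence $\|f\|_{L_q}\leq L^{1/t}$. In both cases $\mu\in{\cal C}$ for a suitable $L_1$, and $M_\mu\geq c$ on the sphere. Therefore, if $\rho(\mu,\nu)\leq c\eps$, then \eqref{eq:approx} holds with the set $B(L_p(\nu))$.

\vskip0.3cm
The first step is a version of the potential argument behind the multiplicative weights method. Its use for bounding covering numbers is well known; see, for example, Zhang \cite{Zha}.

\begin{Lemma}\label{lem:tree}
Let ${\cal P}$ be a convex set of probability measures and let ${\cal F}$ be a finite set of functions. Assume that there is a probability measure $P_*$ such that $D(P\|P_*)\leq\Lambda$ and $P(f^2)\leq\sigma^2$ for all $P\in{\cal P}$ and $f\in{\cal F}$. Then for $\eta>0$, ${\cal P}$ can be partitioned into at most
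$$
(2|{\cal F}|+1)^{32\Lambda\sigma^2/\eta^2}
$$
sets, on each of which all the maps $P\mapsto P(f)$, $f\in{\cal F}$, oscillate by at most $\eta$.
\end{Lemma}

\begin{proof}
Set $\Phi(P)=D(P\|P_*)$. For $P,P'\in{\cal P}$ let $R=(P+P')/2$ and write $dP=(1+h)dR$, $dP'=(1-h)dR$. Since $(1+h)\log(1+h)+(1-h)\log(1-h)\geq h^2$, the Cauchy--Schwarz inequality shows that for $f\in{\cal F}$,
\begin{equation}\label{eq:convex}
\Phi(P)+\Phi(P')-2\Phi(R)=D(P\|R)+D(P'\|R)\geq R(h^2)\geq\frac{(P(f)-P'(f))^2}{4\sigma^2}.
\end{equation}
Put $t=\eta^2/16\sigma^2$. We build a tree of convex sets whose root is ${\cal P}$. In a node ${\cal Q}$ select $P_{\cal Q}$ with $\Phi(P_{\cal Q})\leq\inf_{\cal Q}\Phi+t/2$. The children of ${\cal Q}$ are the nonempty sets among
$$
\{P\in{\cal Q}:\pm(P(f)-P_{\cal Q}(f))>\eta/2\},\qquad f\in{\cal F}.
$$
If $P$ belongs to a child, the midpoint of $P$ and $P_{\cal Q}$ is in ${\cal Q}$, and \eqref{eq:convex} gives $\Phi(P)\geq\inf_{\cal Q}\Phi+t/2$. Hence the depth of the tree is at most $2\Lambda/t$, and it has at most $(2|{\cal F}|+1)^{2\Lambda/t}$ nodes. Assign each $P$ to a deepest node ${\cal Q}$ that contains it. Then $|P(f)-P_{\cal Q}(f)|\leq\eta/2$ for every $f\in{\cal F}$.
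\end{proof}

Fix a smooth, even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\psi_0(t)=|t|^p\chi(t)$ and $\psi(t)=|t|^p(\chi(t)-\chi(2t))$. Then $\psi_0$ is bounded and Lipschitz, $\psi$ is smooth and supported in $\{1/2\leq|t|\leq2\}$, and
\begin{equation}\label{eq:scales}
|t|^p=\psi_0(t)+\sum_{j\geq1}2^{jp}\psi(t/2^j).
\end{equation}
Each scale is treated by a chaining argument, in which the level of noise and the mesh of the net decrease together.

\begin{Lemma}\label{lem:scale}
Let $a\geq1$, $\eta>0$ and $F_\mu(v)=\E\psi(\inr{X,v}/a)$. There is a partition of ${\cal C}$ into at most
$$
\exp\left(Cd^2\,\frac{\log(ea)}{a^{q+2}\eta^2}\right)
$$
sets, in each of which $\sup_{v\in S^{d-1}}|F_\mu(v)-F_\nu(v)|\leq\eta$. The same is true for $a=1$ with $\psi_0$ in place of $\psi$.
\end{Lemma}

\begin{proof}
Let $\tau_0=a/\sqrt{C_0\log(ea)}$ for a large constant $C_0=C_0(q)$. Put $\tau_\ell=2^{-\ell}\tau_0$ and $Y_\ell=X+\tau_\ell G$, where $X,G,g$ are independent. As $\mu$ ranges over ${\cal C}$, the laws of $Y_\ell$ form a convex set ${\cal P}_\ell$. Since relative entropy is convex and $\E|X|^2\leq d$, each $P\in{\cal P}_\ell$ satisfies
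\begin{equation}\label{eq:KL}
D\left(P\,\|\,N(0,(1+\tau_\ell^2)I)\right)\leq\E_XD\left(N(X,\tau_\ell^2I)\,\|\,N(0,(1+\tau_\ell^2)I)\right)\leq\frac d2\log(1+\tau_\ell^{-2}).
\end{equation}

Fix a $4^{-\ell}$-net of $S^{d-1}$ with at most $(3\cdot4^\ell)^d$ points, and let $v_\ell$ be a point of the net that is nearest to $v$. Define $f_{0,v}(y)=\psi(\inr{y,v_0}/a)$ and, for $\ell\geq1$,
$$
f_{\ell,v}(y)=\psi\left(\frac{\inr{y,v_\ell}}a\right)-\E_g\psi\left(\frac{\inr{y,v_{\ell-1}}+\sqrt3\tau_\ell g}a\right).
$$
The class ${\cal F}_\ell=\{f_{\ell,v}:v\in S^{d-1}\}$ has at most $e^{Cd(\ell+1)}$ elements. Because $\tau_{\ell-1}^2=\tau_\ell^2+3\tau_\ell^2$, the expectations telescope, and
\begin{equation}\label{eq:telescope}
F_\mu(v)=\sum_{\ell\geq0}\E f_{\ell,v}(Y_\ell).
\end{equation}

We claim that
\begin{equation}\label{eq:var}
\E f_{\ell,v}^2(Y_\ell)\leq C16^{-\ell}a^{-q}.
\end{equation}
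With the convention $v_{-1}=v_0$, consider the event
$$
E=\left\{|\inr{X,v_\ell}|+|\inr{X,v_{\ell-1}}|>\frac a4\right\}\cup\left\{\tau_0\left(|\inr{G,v_\ell}|+|\inr{G,v_{\ell-1}}|+2|g|\right)>\frac a4\right\}.
$$
If $C_0$ is large enough then $\PP(E)\leq Ca^{-q}$. This settles the case $\ell=0$, as $|f_{0,v}(Y_0)|\leq C\IND_E$. For $\ell\geq1$ put $x=\inr{Y_\ell,v_\ell}/a$, $y=\inr{Y_\ell,v_{\ell-1}}/a$ and $h=\sqrt3\tau_\ell g/a$. Then $f_{\ell,v}(Y_\ell)=\E_g\Delta$ for
$$
\Delta=\psi(x)-\tfrac12\left(\psi(y+h)+\psi(y-h)\right).
$$
Outside $E$ all three arguments belong to $[-1/2,1/2]$ and $\Delta=0$. Also, $v_\ell-v_{\ell-1}$ is a multiple of a unit vector $w$, and its length is at most $5\cdot4^{-\ell}$. By Taylor's formula,
$$
|\Delta|\leq C\IND_E(|x-y|+h^2)\leq C4^{-\ell}\IND_E\left(\frac{|\inr{X,w}|}a+W\right),\qquad W=\frac{\tau_0|\inr{G,w}|}a+\frac{\tau_0^2g^2}{a^2}.
$$
H\"older's inequality gives $a^{-2}\E\inr{X,w}^2\IND_E\leq Ca^{-2}\PP(E)^{1-2/q}\leq Ca^{-q}$. Moreover, $\E W^2\IND_E\leq4\PP(E)+\E W^2\IND_{\{W>2\}}\leq Ca^{-q}$ by the choice of $\tau_0$. This proves \eqref{eq:var}.

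Apply Lemma \ref{lem:tree} to ${\cal P}_\ell$ and ${\cal F}_\ell$ with accuracy $\eta/(2(\ell+1)^2)$; by \eqref{eq:KL} one may take $\Lambda=d/2\tau_\ell^2$. Each $\ell$ induces a partition of ${\cal C}$, and the logarithms of the cardinalities of these partitions sum to at most
$$
C\sum_{\ell\geq0}\frac{d4^\ell\log(ea)}{a^2}\cdot\frac{16^{-\ell}}{a^q}\cdot\frac{(\ell+1)^4}{\eta^2}\cdot d(\ell+1)\leq Cd^2\frac{\log(ea)}{a^{q+2}\eta^2}.
$$
In particular, only finitely many of them are nontrivial. By \eqref{eq:telescope}, their common refinement has the required property.

For $\psi_0$ take $a=\tau_0=1$. Now $\E f_{\ell,v}^2(Y_\ell)\leq C4^{-\ell}$ because $\psi_0$ is bounded and Lipschitz, and \eqref{eq:KL} allows $\Lambda=Cd(\ell+1)$. The corresponding sum is at most $Cd^2\eta^{-2}\sum_\ell(\ell+1)^64^{-\ell}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.} By Lemma \ref{lem:scale}, the contribution to $M_\mu$ of the $j$-th term in \eqref{eq:scales} can be specified up to an error $\delta_j$ using a partition whose cardinality has logarithm at most
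$$
Cd^2(j+1)\,2^{j(2p-2-q)}\delta_j^{-2}.
$$
We take the common refinement of these partitions. If $q>2p-2$, the choice $\delta_j=\eps/(2(j+1)^2)$ leads to a total of $Cd^2/\eps^2$.

Otherwise, let $J\geq1$ be the smallest integer for which $L_1^q2^{-J(q-p)}\leq\eps/2$. The terms $j>J$ contribute to $M_\mu(v)$ a number between $0$ and $\E|\inr{X,v}|^p\IND_{\{|\inr{X,v}|>2^J\}}\leq\eps/2$, and may be ignored. If $q=2p-2$, set $\delta_j=\eps/(2(J+1))$ for $j\leq J$; the total is at most $Cd^2J^4/\eps^2$. If $q<2p-2$, set $\delta_j=\eps/(4(J-j+1)^2)$; the total is at most
$$
Cd^2J2^{J(2p-2-q)}\eps^{-2}\leq Cd^2\eps^{-\alpha}\log(1/\eps),
$$
because $2+\frac{2p-2-q}{q-p}=\alpha$. \hfill$\Box$

\section{Perturbations of the gaussian measure}\label{sec:gibbs}
For a smooth, even function $H$ with $\|\nabla^2H\|\leq1/2$ everywhere, let $\gamma_H$ be the probability measure proportional to $e^H\gamma$. We call such measures \emph{admissible}. They have densities $e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq\frac32I$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, their covariance is between $\frac23I$ and $2I$. By the Bakry--\'Emery criterion, Lipschitz functions have subgaussian concentration (see \cite{BGL}). Hence, setting $B=\{|x|\leq2\sqrt d\}$, an admissible $\mu$ satisfies, for $v\in S^{d-1}$ and $t\geq1$,
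\begin{equation}\label{eq:adm}
\E|X|^2\leq2d,\qquad\mu(B^c)\leq e^{-cd},\qquad c\leq\|\inr{X,v}\|_{L_t}\leq C\sqrt t,
\end{equation}
where $c$ and $C$ are absolute constants.

The main goal of this section is the following fact.

\begin{Theorem}\label{thm:gibbs}
Let $k\geq4$ be an even integer, and if $p$ is even assume that $k\leq p$. There are constants $c,\theta_0,d_0$ that depend only on $p$ and $k$ for which the following holds. If $d\geq d_0$, $m\leq d^{k-1}$ and $\theta=\sqrt{d/m}\leq\theta_0$, there are at least $e^{cmd}$ admissible measures whose pairwise $\rho$-distances are at least $c\theta$.
\end{Theorem}

\begin{framed}
Let $\omega=(s_i,u_i)_{i=1}^m$, where the $s_i$ are symmetric signs, the $u_i$ are uniform in $S^{d-1}$, and all are independent. For $f:\R\to\R$ set
$$
f_\omega(x)=\theta\sum_{i=1}^ms_if(\inr{u_i,x}).
$$
The measures we use are $\mu_\omega=\gamma_{\beta\phi_\omega}$, where $\phi$ is a smooth, compactly supported approximation of $|t|^p$ and $\beta$ is a small constant.
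\end{framed}

These are Gibbs measures of a perceptron model at high temperature (cf.\ \cite{Tal}). We do not compute any of their marginals. Instead, we show that $\mu_\omega$ and $\mu_{\omega'}$ are told apart by $\phi_\omega-\phi_{\omega'}$, which is essentially a combination of $2m$ functions of the form $|\inr{u,\cdot}|^p$. One of those functions must then tell them apart as well.

The proof requires three lemmas. The first uses Stein's method in the form of \cite{Bar}.

\begin{Lemma}\label{lem:response}
Let $H$ and $S$ be smooth, even functions with $\|\nabla^2H\|,\|\nabla^2S\|\leq K$ everywhere. If $0<\beta\leq1/(2K)$ and $\mu=\gamma_{\beta H}$, then
$$
|\mu(S)-\gamma(S)-\beta\Cov_\gamma(H,S)|\leq2\beta^2K^3d .
$$
\end{Lemma}

\begin{proof}
Let $P_t$ be the Ornstein--Uhlenbeck semigroup and put $f=\int_0^\infty(P_tS-\gamma(S))dt$. Then $f$ is even, $\inr{x,\nabla f}-\Delta f=S-\gamma(S)$, and $\|\nabla^2f\|\leq K/2$ because $\nabla^2P_tS=e^{-2t}P_t\nabla^2S$. Set $\Theta=\inr{\nabla H,\nabla f}$. Integration by parts shows that
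$$
\mu(S)-\gamma(S)=\beta\mu(\Theta)\qquad{\rm and}\qquad\gamma(\Theta)=\Cov_\gamma(H,S).
$$
Both gradients vanish at $0$, and so $|\Theta(x)-\Theta(y)|\leq\frac{K^2}2|x-y|(|x|+|y|)$. By Talagrand's transportation inequality and the gaussian logarithmic Sobolev inequality \cite{BGL}, the quadratic Wasserstein distance satisfies
$$
W_2^2(\mu,\gamma)\leq2D(\mu\|\gamma)\leq\beta^2\mu(|\nabla H|^2)\leq2\beta^2K^2d.
$$
Using an optimal coupling, $|\mu(\Theta)-\gamma(\Theta)|\leq\frac{K^2}2\cdot\sqrt{2d}\,\beta K\cdot(\sqrt{2d}+\sqrt d)\leq2\beta K^3d$.
\end{proof}

If $u$ is uniform in $S^{d-1}$, $|v|=1$ and $z=d\inr{u,v}^2$, then $\E z^n\leq\E g^{2n}$ for every $n\in\mathbb{N}$. Thus
\begin{equation}\label{eq:sphere}
\E z^2\leq3,\qquad\E e^{z/4}\leq\sqrt2,\qquad\E z^te^{z/4}\leq C(t)\quad{\rm for}\ t\geq0.
\end{equation}

\begin{Lemma}\label{lem:hessian}
There is an absolute constant $C$ such that for $m\geq d$, with probability at least $1-3e^{-d/2}$, every $\phi\in C_c^\infty(\R)$ satisfies $\sup_x\|\nabla^2\phi_\omega(x)\|\leq C\int|\phi'''|$.
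\end{Lemma}

\begin{proof}
Since $\phi''(t)=\int\phi'''(y)\IND_{\{t>y\}}dy$, it suffices to show that
$$
\theta\Big\|\sum_is_i\IND_A(u_i)u_i\otimes u_i\Big\|\leq C
$$
for every affine half-space $A$. Fix $w$ in a $1/4$-net of the sphere with at most $9^d$ points, and put $z_i=d\inr{u_i,w}^2$. By the union bound, it is enough to prove that with probability at least $1-3e^{-3d}$,
\begin{equation}\label{eq:halfspace}
\sup_A\Big|\sum_is_i\IND_A(u_i)z_i\Big|\leq C\sqrt{md}.
\end{equation}
Let $t=\sqrt{m/d}\geq1$ and $b_i=\min\{z_i,t\}$. By \eqref{eq:sphere},
$$
\E e^{(z_i-b_i)/4}\leq1+\sqrt2e^{-t/4}\qquad{\rm and}\qquad\E e^{b_i^2/t^2}\leq1+6/t^2 .
$$
Hence, by Chernoff's bound, each of the estimates
$$
\sum_i(z_i-b_i)\leq4(\sqrt2me^{-t/4}+3d)\leq Cd,\qquad|b|^2\leq t^2(6m/t^2+3d)=9m
$$
holds with probability at least $1-e^{-3d}$.

Now condition on $(u_i)$. Half-spaces have VC dimension $d+1$. Dudley's entropy bound and the covering estimate for VC classes \cite{VW}, applied to the measure $|b|^{-2}\sum b_i^2\delta_{u_i}$, give
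$$
\E_s\sup_A\Big|\sum_is_ib_i\IND_A(u_i)\Big|\leq C\sqrt d|b|.
$$
By the bounded differences inequality, the supremum is at most $C'\sqrt d|b|$ with probability at least $1-e^{-3d}$, and \eqref{eq:halfspace} follows.
\end{proof}

We identify a symmetric $k$-tensor $T$ with the polynomial $T(x)=\inr{T,x^{\otimes k}}$. Let $\|T\|_F$ be its Frobenius norm and set $\|T\|_\infty=\sup_{v\in S^{d-1}}|T(v)|$. By Banach's theorem \cite{Ban}, $\|T\|_\infty$ is also the norm of the associated multilinear form. In particular, $T$ is $k\|T\|_\infty$-Lipschitz on the unit ball. Put $T_\omega=\sum_is_iu_i^{\otimes k}$.

\begin{Lemma}\label{lem:packing}
Let $m\leq d^{k-1}$ and $d\geq d_0(k)$, and let $\Omega$ be a set of configurations $\omega$ of probability at least $3/4$. There are at least $e^{c_kmd}$ elements of $\Omega$, any two of which satisfy $\|T_\omega-T_{\omega'}\|_F^2\geq m/2$.
\end{Lemma}

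\begin{proof}
Let us first show that with probability at least $3/4$,
\begin{equation}\label{eq:tensor}
\|T_\omega\|_F^2\geq m/2,\qquad\E_uT_\omega^2(u)\leq C_k/d,\qquad\|T_\omega\|_\infty\leq C_k.
\end{equation}
The variable $\|T_\omega\|_F^2$ has mean $m$ and variance at most $C_km^2d^{-k}$, while $\E_\omega\E_uT_\omega^2(u)\leq C_kmd^{-k}$. This takes care of the first two estimates. For the third, fix $v\in S^{d-1}$. By \eqref{eq:sphere},
$$
\E\cosh\left(\tfrac d4\inr{u,v}^k\right)\leq1+d^2\,\E\inr{u,v}^{2k}e^{d\inr{u,v}^2/4}\leq1+C_kd^{2-k}.
$$
Thus $\PP(|T_\omega(v)|>t)\leq2\exp(C_kd-td/4)$, and one may take the union bound over a $1/(2k)$-net.

Fix $\omega'$ that satisfies \eqref{eq:tensor}. By concentration on the sphere, $\sqrt d\,s_iT_{\omega'}(u_i)$ are independent, symmetric and subgaussian, with a constant that depends only on $k$. Since $\inr{T_\omega,T_{\omega'}}=\sum_is_iT_{\omega'}(u_i)$,
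$$
\PP_\omega\left(\inr{T_\omega,T_{\omega'}}\geq m/4\right)\leq e^{-c_kmd}.
$$
The elements of $\Omega$ that satisfy \eqref{eq:tensor} have probability at least $1/2$. One may therefore select $\frac12e^{c_kmd}$ of them, one after the other, with pairwise inner products smaller than $m/4$. Any two then satisfy $\|T_\omega-T_{\omega'}\|_F^2\geq m/2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:gibbs}.} Let $h_k$ be the $k$-th Hermite polynomial, normalized in $L_2$. Differentiating $\E|\sqrt tg|^p=t^{p/2}\E|g|^p$ at $t=1$ a total of $k/2$ times gives
$$
b:=\E|g|^ph_k(g)=\frac{p(p-2)\cdots(p-k+2)}{\sqrt{k!}}\,\E|g|^p,
$$
and $b\neq0$ by the assumption on $k$. The parameters below are selected in the following order: $\delta$, then $\phi$ and $K$, then $\beta$, and finally $\theta_0$ and $d_0$. It is important that the constants denoted by $C_p$ depend only on $p$.

Given $0<\delta<1$, fix an even $\phi\in C_c^\infty(\R)$ such that $\zeta(t)=|t|^p-\phi(t)$ satisfies
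$$
|\zeta(t)|\leq\delta(1+|t|^{p+1}).
$$
Then $\E\phi^2(g)\leq C_p$, and if $\delta$ is small enough, $|\E\phi(g)h_k(g)|\geq|b|/2$. Let $K\geq1$ be a bound on the Hessian given by Lemma \ref{lem:hessian}, and let $\beta\leq1/(2K^3)$. Set $\tilde\zeta(t)=\zeta(t)\IND_{\{|t|^{p+1}\leq1/\theta\}}$ and $\lambda=\beta/\delta$.

\vskip0.2cm
\noindent\emph{Step 1: good configurations.} Let $\Omega$ be the set of $\omega$ for which
\begin{equation}\label{eq:good}
\sup_x\|\nabla^2\phi_\omega(x)\|\leq K,\qquad\Var_\gamma(\phi_\omega)\leq C_pd,\qquad\gamma\left(\exp(\pm\lambda\tilde\zeta_\omega\IND_B)\right)\leq e^{C_p\beta^2d}.
\end{equation}
We claim that $\PP(\Omega)\geq3/4$. The first condition is Lemma \ref{lem:hessian}. The second follows from Markov's inequality, since $\E_\omega\Var_\gamma(\phi_\omega)=\theta^2m\Var(\phi(g))$ and $\theta^2m=d$. For the third, note that $|\lambda\theta\tilde\zeta|\leq2\beta\leq1$, and that $\E_u\tilde\zeta^2(\inr{u,x})\leq C_p\delta^2$ when $x\in B$. For such $x$,
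$$
\E_\omega\exp(\pm\lambda\tilde\zeta_\omega(x))=\left(\E_u\cosh\left(\lambda\theta\tilde\zeta(\inr{u,x})\right)\right)^m\leq\exp(C_pm\lambda^2\theta^2\delta^2)=\exp(C_p\beta^2d).
$$
Integrate with respect to $\gamma$ and use Markov's inequality, taking $d_0$ large enough that $\beta^2d\geq10$.

\vskip0.2cm
\noindent\emph{Step 2: the remainder is negligible.} Let us show that for any $\omega,\omega'\in\Omega$,
\begin{equation}\label{eq:remainder}
|\mu_{\omega'}(\zeta_\omega)|\leq C_p\delta\beta d.
\end{equation}
The measure $\mu=\mu_{\omega'}$ is admissible. By Jensen's inequality and Lemma \ref{lem:response},
$$
D(\mu\|\gamma)\leq\beta\left(\mu(\phi_{\omega'})-\gamma(\phi_{\omega'})\right)\leq\beta^2\Var_\gamma(\phi_{\omega'})+2\beta^3K^3d\leq C_p\beta^2d.
$$
The entropy inequality $\mu(f)\leq D(\mu\|\gamma)+\log\gamma(e^f)$, applied to $f=\pm\lambda\tilde\zeta_\omega\IND_B$, yields
$$
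|\mu(\tilde\zeta_\omega\IND_B)|\leq C_p\beta^2d/\lambda=C_p\delta\beta d.
$$
What is left can be estimated term by term. By \eqref{eq:adm},
$$
\mu(|\zeta_\omega-\tilde\zeta_\omega\IND_B|)\leq\theta\sum_i\E|\zeta(\inr{u_i,X})|\left(\IND_{\{|\inr{u_i,X}|^{p+1}>1/\theta\}}+\IND_{B^c}(X)\right)\leq C_p\delta\,\frac d\theta\,(\theta^2+e^{-cd}).
$$
As $d^{1-k/2}\leq\theta\leq\theta_0$, this is at most $\delta\beta d$ for suitable $\theta_0$ and $d_0$, and \eqref{eq:remainder} follows.

\vskip0.2cm
\noindent\emph{Step 3: separation.} Let $\omega\neq\omega'$ belong to the subset of $\Omega$ given by Lemma \ref{lem:packing}, and set $S=\phi_\omega-\phi_{\omega'}$. Recall that $\E h_k(\inr{u,G})h_k(\inr{u',G})=\inr{u,u'}^k$ for unit vectors $u,u'$. Projecting onto the $k$-th Wiener chaos,
$$
\Var_\gamma(S)\geq\theta^2\frac{b^2}4\|T_\omega-T_{\omega'}\|_F^2\geq\frac{b^2d}8.
$$
Four applications of Lemma \ref{lem:response} give $\mu_\omega(S)-\mu_{\omega'}(S)\geq\beta\Var_\gamma(S)-8\beta^2K^3d$. Now consider
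$$
Q(x)=S(x)+\zeta_\omega(x)-\zeta_{\omega'}(x)=\theta\sum_is_i|\inr{u_i,x}|^p-\theta\sum_is_i'|\inr{u_i',x}|^p .
$$
By \eqref{eq:remainder},
$$
\mu_\omega(Q)-\mu_{\omega'}(Q)\geq\beta d\left(\frac{b^2}8-4C_p\delta-8\beta K^3\right)\geq\frac{b^2\beta d}{16},
$$
provided that $\delta\leq b^2/(128C_p)$ and $\beta\leq b^2/(256K^3)$. At the same time, the left-hand side is at most $2\theta m\,\rho(\mu_\omega,\mu_{\omega'})$. Hence $\rho(\mu_\omega,\mu_{\omega'})\geq b^2\beta\theta/32$. \hfill$\Box$

\vskip0.3cm
When $p$ is even, $M_\mu$ is a homogeneous polynomial of degree $p$. The space of such polynomials has dimension $n_p=\binom{d+p-1}p$, and $d^p/p!\leq n_p\leq d^p$. Below the level $\eps_*=d^{1-p/2}$ one can argue by volume.

\begin{Lemma}\label{lem:even}
Let $p\geq4$ be even, $d\geq d_0(p)$ and $\eta>0$. There are at least $(c_p\eps_*/\eta)^{n_p}$ admissible measures whose pairwise $\rho$-distances are at least $\eta$.
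\end{Lemma}

\begin{proof}
First, we claim that for an admissible $\mu$ and a symmetric $p$-tensor $S\neq0$,
\begin{equation}\label{eq:reverse}
\Var_\mu(S)\geq\|S\|_F^2 .
\end{equation}
Let $e^{-V}$ be the density of $\mu$ and let ${\cal G}=\Delta-\inr{\nabla V,\nabla}$. For a polynomial $f$, integration by parts gives $\mu(|\nabla f|^2)=-\mu(f{\cal G}f)$ and
$$
\mu(({\cal G}f)^2)=\mu\left(\|\nabla^2f\|_F^2+\inr{\nabla^2V\nabla f,\nabla f}\right)\leq\mu(\|\nabla^2f\|_F^2+2|\nabla f|^2).
$$
Put $a_0=\Var_\mu(S)$ and $a_j=\mu(\|\nabla^jS\|_F^2)$ for $j\geq1$. Summing over the partial derivatives of order $j$ of $S-\mu(S)$ and using the Cauchy--Schwarz inequality, $a_{j+1}^2\leq a_j(a_{j+2}+2a_{j+1})$. Since $a_{p+1}=0$, backward induction shows that $a_{j+1}\leq2(p-j)a_j$ for $j<p$. As $a_p=(p!)^2\|S\|_F^2$, we obtain $a_0\geq2^{-p}p!\|S\|_F^2$, which implies \eqref{eq:reverse}.

Let $\xi(x)=\chi(|x|/(2\sqrt d))$, with $\chi$ as in Section \ref{sec:upper}. Then $\|\nabla^2(\xi T)\|\leq C_pd^{p/2-1}\|T\|_\infty$ for every symmetric $p$-tensor $T$. Hence $\gamma_{\xi T}$ is admissible for $T$ in the ball ${\cal T}=\{\|T\|_\infty\leq c_p\eps_*\}$. Define $\Psi(T)=\gamma_{\xi T}(x^{\otimes p})$, and note that $\rho(\gamma_{\xi T},\gamma_{\xi T'})=\|\Psi(T)-\Psi(T')\|_\infty$.

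Let $T,T'\in{\cal T}$, $S=T-T'$ and $\mu_t=\gamma_{\xi(T'+tS)}$. Then
$$
\inr{\Psi(T)-\Psi(T'),S}=\int_0^1\Cov_{\mu_t}(S,\xi S)\,dt\geq\frac12\|S\|_F^2.
$$
Here we used \eqref{eq:reverse} and the estimate $\mu_t((1-\xi)^2S^2)\leq\|S\|_F^2\,\mu_t(|x|^{2p}\IND_{B^c})\leq\|S\|_F^2/4$, which follows from \eqref{eq:adm} when $d$ is large. Thus $\Psi$ has a $2$-Lipschitz inverse with respect to $\|\cdot\|_F$, and ${\rm vol}(\Psi({\cal T}))\geq2^{-n_p}{\rm vol}({\cal T})$. Comparing volumes, a maximal $\eta$-separated subset of $\Psi({\cal T})$ in $\|\cdot\|_\infty$ has at least $(c_p\eps_*/2\eta)^{n_p}$ elements.
\end{proof}

The measures constructed so far are not isotropic. That is easily corrected by a standard net argument, because a linear map accounts for only $d^2\log(1/\eta)$ bits.

\begin{Lemma}\label{lem:position}
Let $0<\eta<1$. Assume that $\mu_1,\dots,\mu_n$ have pairwise $\rho$-distances at least $\eta$, and that $A^{-1}\leq\|v\|_{\mu_i}\leq A$ on $S^{d-1}$. There are $c=c(p,A)$ and a subfamily of cardinality at least $n(c\eta)^{d^2}$ in which no two distinct members admit a linear map $T$ with
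$$
e^{-3c\eta}\|v\|_{\mu_j}\leq\|Tv\|_{\mu_i}\leq e^{3c\eta}\|v\|_{\mu_j}\quad{\rm for\ all\ }v.
$$
Consequently, if a linear image of each $B(L_p(\mu_i))$ is the $L_p$ ball of a measure in ${\cal M}$, then
$$
H_p({\cal M},c\eta)\geq\log_2n-d^2\log_2(1/c\eta).
$$
\end{Lemma}

\begin{proof}
Any two of the norms differ by at least $\eta'=\eta/(pA^{p-1})$ at some point of the sphere. Let $t=\eta'/(8A)$ and fix $i$. Consider all $j$ for which there is $T_j$ with $e^{-t}\|v\|_{\mu_j}\leq\|T_jv\|_{\mu_i}\leq e^t\|v\|_{\mu_j}$ for all $v$. Then $\|T_j\|\leq2A^2$, and $\big|\|T_jv\|_{\mu_i}-\|v\|_{\mu_j}\big|\leq\eta'/4$ on the sphere. Hence $\|T_j-T_{j'}\|\geq\eta'/(2A)$ for $j\neq j'$, and by the volumetric estimate there are at most $(1+8A^3/\eta')^{d^2}$ such indices. A greedy selection gives the subfamily.

For the last claim, if two balls satisfy \eqref{eq:approx} with the same set and $\eps\leq1/2$, then their norms agree up to a factor of $(1+\eps)/(1-\eps)\leq e^{3\eps}$.
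\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lc}.} Let $k$ be as in Theorem \ref{thm:gibbs} and $d^{1-k/2}\leq\eps\leq\eps_0$. Take $m=\lfloor c'd/\eps^2\rfloor$ for a small constant $c'$, so that $\theta$ is a sufficiently large multiple of $\eps$. Every admissible measure has a linear image in ${\cal L}_d$. Thus, by Theorem \ref{thm:gibbs} and Lemma \ref{lem:position},
$$
H_p({\cal L}_d,\eps)\geq cd^2/\eps^2-d^2\log_2(C/\eps)\geq cd^2/(2\eps^2)
$$
when $\eps_0$ is small. Choosing $k\geq2\kappa+2$ proves $(a)$, and $k=p$ proves $(b)$ for $\eps\geq\eps_*$.

Now let $p$ be even and $\eps\leq\eps_*$. By Theorem \ref{thm:upper}, ${\cal L}_d$ splits into $\exp(Cd^2/\eps_*^2)=\exp(Cd^p)$ sets of $\rho$-diameter at most $\eps_*$. The polynomials $M_\mu$ belong to a normed space of dimension $n_p$, so each of these sets splits further into $(C\eps_*/\eps)^{n_p}$ sets of diameter at most $c\eps$. That is the upper bound.

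For the lower bound, Lemmas \ref{lem:even} and \ref{lem:position} give
$$
H_p({\cal L}_d,\eps)\geq n_p\log_2(c\eps_*/\eps)-d^2\log_2(C/\eps).
$$
This is at least $c'd^p\log(e\eps_*/\eps)$ when $\eps\leq c''\eps_*$ and $d$ is large. For $c''\eps_*\leq\eps\leq\eps_*$, use that $H_p({\cal L}_d,\eps)\geq H_p({\cal L}_d,\eps_*)\geq cd^p$. \hfill$\Box$

\vskip0.3cm
Remark \ref{rem:extra} follows from the same proof. The isotropic image of an admissible measure satisfies $\frac13I\preceq\nabla^2V\preceq3I$, and Lemma \ref{lem:position} gives separation up to linear maps. Finally, by Ball's theorem \cite{Bal}, if $f$ is the even, log-concave density of $\mu$, then
$$
\Big\{x:(d+p)\int_0^\infty t^{d+p-1}f(tx)dt\geq f(0)\Big\}
$$
is a symmetric convex body. Integration in polar coordinates shows that the $L_p$ ball of its uniform measure is a dilate of $B(L_p(\mu))$.

\section{Rare jumps}\label{sec:jumps}
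To obtain the exponent $\alpha$ we need measures in which each of many directions carries a large value with a small probability. In this section constants depend only on $p$ and $q$, unless stated otherwise.

\begin{Theorem}\label{thm:jumps}
Let $2<p<q$ and $r=\min\{p,3\}$. If $a\geq a_0$ and $a^{q-2}\leq d^{(r-2)/4}$, there are at least $\exp(cd^2a^{q-2})$ isotropic, absolutely continuous measures that satisfy $\sup_{v\in S^{d-1}}\|\inr{X,v}\|_{L_q}\leq C$ and whose pairwise $\rho$-distances are at least $a^{p-q}/4$.
\end{Theorem}

\begin{proof}
Set $\lambda=a^{-q}$ and $m=\lfloor c_0da^{q-2}\rfloor$, where $c_0\leq1$ is specified below. If $a_0$ is large then $m\geq d$, the dimension $d$ is large, and $md^{-r/2}\leq a_0^{2-q}$ is as small as we wish.

Let $U=(u_1,\dots,u_m)$ be independent and uniform in $S^{d-1}$, and set $N_U(v)=(\sum_i|\inr{u_i,v}|^r)^{1/r}$. For $t\in\{2,r\}$ and $|v|=1$, \eqref{eq:sphere} implies that $\E\exp(\frac d4|\inr{u,v}|^t)\leq1+Cd^{1-t/2}$. By Chernoff's bound and a $1/2$-net argument, with probability at least $3/4$,
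\begin{equation}\label{eq:U}
\sum_i\inr{u_i,v}^2\leq C_1\frac md\qquad{\rm and}\qquad N_U(v)\leq C_1\qquad{\rm for\ all\ }v\in S^{d-1}.
\end{equation}
Here $C_1\geq1$ does not depend on $c_0$, and we take $c_0=1/(2C_1)$. For $U$ that satisfies \eqref{eq:U}, let $\nu_U$ be the law of
$$
X=a\sum_{i=1}^m\xi_iu_i+G_U .
$$
The $\xi_i$ are independent, symmetric, $\{-1,0,1\}$-valued variables with $\PP(\xi_i\neq0)=\lambda$. The vector $G_U$ is an independent centred gaussian with covariance $I-\lambda a^2\sum_iu_i\otimes u_i\succeq I/2$. Thus $\nu_U$ is isotropic and absolutely continuous. By Rosenthal's inequality \cite{Ros}, for $v\in S^{d-1}$,
$$
\E|\inr{X,v}|^q\leq C\Big(1+\lambda a^q\sum_i|\inr{u_i,v}|^q\Big)\leq C(1+C_1^r).
$$

We compare $M_{\nu_U}(v)$ with $\E|g|^p$ by Lindeberg's method. Replace the summands $a\xi_i\inr{u_i,v}$, one at a time, by independent centred gaussians with the same variances. All the intermediate sums are bounded in $L_q$, again by Rosenthal's inequality. For $f(z)=|z|^p$,
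$$
\left|f(z+t)-f(z)-f'(z)t-\tfrac12f''(z)t^2\right|\leq C(|t|^p+|t|^r|z|^{p-r}).
$$
Since $\lambda\leq1\leq a$ and $2<r\leq p$, the $i$-th replacement changes the expectation of $f$ by at most $C_2\lambda a^p|\inr{u_i,v}|^r$. Replacing all the summands,
\begin{equation}\label{eq:generic}
M_{\nu_U}(v)\leq\E|g|^p+C_2\lambda a^pN_U^r(v).
\end{equation}
When $v=u_j$, replace all the summands but the $j$-th one. Observe that
$$
\E\big|a\xi_j+\sqrt{1-\lambda a^2}\,g\big|^p\geq\lambda a^p+(1-\lambda)(1-\lambda a^2)^{p/2}\E|g|^p\geq\E|g|^p+\tfrac34\lambda a^p
$$
if $a_0$ is large, because $p>2$. Therefore,
\begin{equation}\label{eq:special}
M_{\nu_U}(u_j)\geq\E|g|^p+\lambda a^p\Big(\frac34-C_2\sum_{i\neq j}|\inr{u_i,u_j}|^r\Big).
\end{equation}

Put $\delta=1/(4C_2)$. Call $U$ \emph{good} if it satisfies \eqref{eq:U} and $\sum_{i\neq j}|\inr{u_i,u_j}|^r\leq\delta$ for at least $m/2$ indices $j$. Each of these sums has mean at most $Cmd^{-r/2}$, so $U$ is good with probability at least $1/2$.

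Fix a good $U'$. The function $N_{U'}$ is $C_1$-Lipschitz, and its mean on the sphere is at most $(Cmd^{-r/2})^{1/r}\leq\delta^{1/r}/2$. By concentration, the set $W(U')=\{v\in S^{d-1}:N_{U'}^r(v)>\delta\}$ has measure at most $e^{-cd}$. Hence the probability that at least half of the vectors of $U$ fall in $W(U')$ is at most $2^me^{-cmd/2}\leq e^{-c'md}$.

It follows that one may select $\frac12e^{c'md}$ good configurations, one after the other, so that whenever $U'$ precedes $U$, fewer than half of the vectors of $U$ belong to $W(U')$. For such a pair there is $j$ with $u_j\notin W(U')$ and $\sum_{i\neq j}|\inr{u_i,u_j}|^r\leq\delta$. By \eqref{eq:generic} and \eqref{eq:special},
$$
M_{\nu_U}(u_j)-M_{\nu_{U'}}(u_j)\geq\lambda a^p/4=a^{p-q}/4. \qedhere
$$
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:heavy}.} Only the lower bounds remain, and constants may now depend on $L$ as well. Suppose that $\mu$ is isotropic and absolutely continuous, and that $\|\inr{X,v}\|_{L_q}\leq C$ on the sphere. Since $L>\|g\|_{L_q}/\|g\|_{L_p}$, the mixture $(1-w)\gamma+w\mu$ belongs to ${\cal M}_d(q,L)$ for a small constant $w>0$. Passing to these mixtures multiplies $\rho$-distances by $w$. By Lemma \ref{lem:position}, it therefore suffices to find sufficiently many such measures whose pairwise $\rho$-distances are at least $C'\eps$, for a large constant $C'$. The loss of $d^2\log_2(C/\eps)$ in that lemma is negligible when $\eps_0$ is small.

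For $(a)$ and $(b)$, let $d\geq1/\eps$ and apply Theorem \ref{thm:gibbs} with $k=4$, where $\theta$ is a large multiple of $\eps$. The isotropic images of the subfamily given by Lemma \ref{lem:position} are $\exp(cd^2/\eps^2)$ measures of the required kind.

In $(c)$ we necessarily have $p>2$. Apply Theorem \ref{thm:jumps} with $a^{p-q}=4C'\eps$. Then $c\eps^{-\alpha}\leq a^{q-2}\leq\eps^{-\alpha}$. The assumptions of that theorem hold if $\eps_0$ is small and $d\geq\eps^{-4\alpha/(r-2)}$, and it yields $\exp(cd^2\eps^{-\alpha})$ measures. \hfill$\Box$

\section{Concluding Remarks}
Theorem \ref{thm:heavy} identifies the exponent of $\eps$ for every $q>\max\{p,2\}$, but when $q\leq2p-2$ a logarithmic gap remains. In Part $(c)$ it has a single source. The noise in Lemma \ref{lem:scale} has to be smaller than $a$ by a factor of $\sqrt{\log(ea)}$, so that it does not create values of size $a$ more often than $X$ does. We do not know whether that factor is really needed.

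When $p$ is not even, the constant in Part $(a)$ of Theorem \ref{thm:lc} depends on $\kappa$, because the proof uses a Hermite coefficient of $|t|^p$ whose degree is about $2\kappa$. The exact order of $H_p({\cal L}_d,\eps)$ when $\eps$ is smaller than every power of $1/d$ is left open, as is the optimal dependence of the constants on $p$. Finally, the codes of Section \ref{sec:upper} are not efficient. It would be interesting to find a description of the same length from which $\|v\|_\mu$ can be approximated in polynomial time.

\end{document}
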